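# Locking and convergence for the Tensor Infinite Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restart strategies for the tensor infinite Arnoldi method (TIAR) lock Ritz values, and the resulting error is measured by the residual of an infinite dimensional Arnoldi factorization. We ask whether values with a small residual approximate eigenvalues of the nonlinear eigenvalue problem (NEP) $M(\lambda)x=0$, and whether the eigenvalues are found at all. We work in exact arithmetic, with the scalar product used in TIAR. For matrix problems, a small residual certifies an eigenvalue for all starting functions if and only if $\sum_j\|M^{(j)}(0)\|^2/j^2<\infty$. For every exponential type larger than one, there are problems where the test fails even with a constant starting function. For unrestarted runs from a constant function that excites the eigenvalue, we prove convergence in two cases. The first is that of entire matrix functions of finite order. The second is that of rational problems on a Hilbert space with $M$ analytic and $M^{-1}$ meromorphic in $|\lambda|<R$, where we obtain convergence in $|\lambda|<R/3$. The constant $1/3$ is sharp. We also give an explicit $2\times2$ problem for which every sufficiently long run from a generic real vector misses the only eigenvalue, while any fixed number of its Ritz values pass the residual test. Finally, we derive an inexpensive reliable test, and show that a weighted scalar product removes both defects in any smaller disk.

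## 1 Introduction

Let $\Omega=\{|\lambda|<R\}$ and let $M:\Omega\to\mathbb C^{n\times n}$ be analytic, with $M(0)$ invertible. The associated *nonlinear eigenvalue problem* (NEP) asks for $\lambda\in\Omega$ and $x\ne0$ with $M(\lambda)x=0$. We write $M_j:=M^{(j)}(0)$.

The infinite Arnoldi method (IAR) [9] is the Arnoldi method for the operator $\mathcal B=J+\mathcal C$, which acts on $\psi(\theta)=\sum_jx_j\theta^j$ by
$$
J\psi(\theta):=\int_0^\theta\psi(t)\,dt,\qquad \mathcal C\psi:=-M_0^{-1}\sum_{j\ge0}\frac{M_{j+1}x_j}{j+1}.
$$
The reciprocals of the Ritz values serve as eigenvalue approximations. The tensor infinite Arnoldi method (TIAR) [8] computes the same factorization in a compact format. It uses the scalar product with norm
$$
\|\psi\|^2=\sum_j\|x_j\|^2. \tag{1}
$$

Mele and Jarlebring [13], building on [7] and on the Krylov–Schur method [17], proposed two restart strategies for TIAR. Both expand the factorization, select some Ritz values, and lock the converged ones by setting their residual to zero. In [13] the effects of locking and of compressing the basis are measured by the residual of the factorization in the norm (1). Exact invariant pairs of $\mathcal B$ correspond to exact invariant pairs of the NEP [7, Theorem 2.2]. However, $\mathcal B$ need not be bounded, so this says nothing about small nonzero residuals. This leads to the question studied here.

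*Do the Ritz values that can be locked with a small residual approximate the eigenvalues of the NEP?*

The question has two parts: whether a small residual implies that an eigenvalue is near, and whether each eigenvalue is approached by Ritz values. The first part is governed by the condition
$$
\sum_{j\ge1}\frac{\|M_j\|^2}{j^2}<\infty. \tag{2}
$$
For a delay eigenvalue problem, (2) says that no delay exceeds one. It holds for the delay example in [13] and fails for the waveguide example.

The paper is organized as follows. Section 2 describes the Ritz values through a least squares problem. In Section 3 we show that (2) is necessary and sufficient for the residual test to be reliable for all starting functions. We also show that the threshold, exponential type one, is the same for constant starting functions.

Sections 4 and 5 concern unrestarted runs from a constant function, that is, the first cycle of either restart strategy. In Section 4 we prove convergence to the eigenvalues excited by the starting vector. This is done for entire problems of finite order, and for rational problems in an explicit disk. In Section 5 we show that this disk cannot be enlarged in the Hilbert space setting. We then show that the problem
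$$
M(\lambda)=\frac{1-9\lambda/2}{1-4i\lambda}\begin{pmatrix}1&0\\-f(\lambda)&1\end{pmatrix},\qquad f(\lambda)=\frac{1-\sqrt{1-16\lambda^2}}{4\lambda},\qquad R=\frac14, \tag{3}
$$
gives a negative answer to both parts of the question. For general analytic problems, convergence can fail arbitrarily close to the origin. Section 6 contains two remedies.

Convergence results exist for other NEP solvers [10, 12, 15], and for infinite Arnoldi techniques applied to differential equations and linear systems [6, 11]. We are not aware of a convergence theory for the Ritz values of IAR. It is known that the Arnoldi method for a matrix can behave arbitrarily badly for finitely many steps [2], and that exact shifts can fail [3]. In those examples the residual is still a backward error for the matrix.

Several of our tools are classical. The link between the Arnoldi method and least squares rational approximation of vector-valued functions appears in [16]. The block Toeplitz structure behind Lemma 2 appears in [4, 13]. The proof of Theorem 8 is modelled on the Nuttall–Pommerenke theorem [14], and the block constructions in Theorems 7 and 13 are in the spirit of the divergent Padé approximants of Perron and Wallin [18].

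## 2 Generating functions and TIAR factorizations

The results of this section also hold when $\mathbb C^n$ is replaced by a Hilbert space and $M$ takes values in the bounded operators. We write $T_k$ for Taylor truncation after degree $k$, and $\|\cdot\|_1$ for the sum of the moduli of the coefficients of a scalar series. The letters $C$ and $c$ denote positive constants that are independent of $k$ and may change from line to line.

**Definition 1 (TIAR factorization and residual).** A TIAR factorization of length $k$ is a relation $\mathcal B\Psi_k=\Psi_{k+1}\underline H_k$, where $\Psi_{k+1}=(\psi_1,\dots,\psi_{k+1})$ has orthonormal columns and $\underline H_k$ is Hessenberg with positive subdiagonal. The Ritz values are the eigenvalues of the square part $H_k$.

A selection of $p$ Ritz values, counted with multiplicity, determines an invariant subspace of $H_k$. If $Q$ is an orthonormal basis of this subspace, then
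$$
\mathcal B\Psi_kQ=\Psi_kQS+\psi_{k+1}b^H
$$
for some matrix $S$ and vector $b$. We call $\|b\|$ the *residual* of the selection.

Locking replaces $b$ by zero, and the usual Krylov–Schur test permits this when $\|b\|$ is below a tolerance. The factorization does not depend on the storage format, so we allow $k>n$.

### 2.1 The Ritz polynomial

Let $\psi_1=v$ be a constant unit vector. We define
$$
u(\lambda):=M(\lambda)^{-1}M_0v=\sum_jy_j\lambda^j,\qquad \chi_k(z):=\det(zI-H_k),\qquad q_k(\lambda):=\lambda^k\chi_k(1/\lambda).
$$
An eigenvalue is *excited* if it is a pole of $u$. For a matrix problem, almost every $v$ excites all eigenvalues. We denote by $\operatorname{err}_k(\lambda_*)$ the distance from $\lambda_*$ to the zeros of $q_k$, which are the eigenvalue approximations.

Let $E_k$ be the product of the subdiagonal entries of $\underline H_k$, with $E_0=1$. As in every Arnoldi process,
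$$
r_k:=\chi_k(\mathcal B)v=E_k\psi_{k+1},
$$
and $\chi_k$ is the unique minimizer of $\|\pi(\mathcal B)v\|$ among monic polynomials $\pi$ of degree $k$.

For a polynomial $\psi$ we put $\hat\psi(z):=\sum_i\psi^{(i)}(0)z^i$. Then $\widehat{J\psi}=z\hat\psi$.

**Lemma 2 (Least squares characterization).** *For a scalar polynomial $\pi$, the transform of $\pi(\mathcal B)v$ is the polynomial part of $\pi(z)u(1/z)$. Among all $q$ with $\deg q\le k$ and $q(0)=1$, the polynomial $q_k$ is the unique minimizer of*
$$
\sum_{j=0}^k\frac{\|w_j\|^2}{((k-j)!)^2},\qquad\text{where } w=\sum_jw_j\lambda^j:=T_k(qu). \tag{4}
$$
*The minimum is $E_k^2$, and the minimizing $w$ satisfies*
$$
\hat r_k(z)=z^kw(1/z),\qquad \|w_j\|\le(k-j)!\,E_k. \tag{5}
$$

*Proof.* The function $\mathcal B\psi$ is the primitive $\varphi$ of $\psi$ with $\sum_iM_i\varphi^{(i)}(0)/i!=0$. Comparing coefficients in $Mu=M_0v$ gives, by induction,
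$$
\mathcal B^jv=\sum_{i=0}^jy_{j-i}\frac{\theta^i}{i!}. \tag{6}
$$
The first claim follows by linearity. For $\pi(z)=z^kq(1/z)$ we obtain $\pi(\mathcal B)v=\sum_iw_{k-i}\theta^i/i!$, which gives the other claims. ∎

### 2.2 Scalar factors

Multiplying the NEP by a scalar function leaves the basis unchanged, but it moves the Ritz values. We use superscripts to distinguish two problems.

**Lemma 3 (Scalar factors).** *Let two problems $P$ and $M$, with the same $v$, satisfy $u^P=hu^M$, where $h$ is scalar, analytic at zero, and $h(0)=1$. This holds in particular if $M=hP$. Then $r_k$ and $E_k$ are the same for both problems, and $q_k^M=T_k(hq_k^P)$. If $h=(1-\alpha\lambda)/(1-\beta\lambda)$, then*
$$
(z-\beta)\chi_k^M(z)=(z-\alpha)\chi_k^P(z)-(\beta-\alpha)\chi_k^P(\beta). \tag{7}
$$

*Proof.* The map $q\mapsto T_k(hq)$ is a bijection of the admissible polynomials in Lemma 2, and $T_k(T_k(hq)u^M)=T_k(qu^P)$. Hence both problems have the same minimizing $w$. It follows that $\chi_k^M$ is the polynomial part of $h(1/z)\chi_k^P(z)$, which gives (7). ∎

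### 2.3 A bound for the residual

**Lemma 4 (Small residuals).** *Let $\omega$ be a monic divisor of $\chi_k$ of degree $p$, with zeros of modulus at most $K$. Suppose that*
$$
(L_0+zL_1)\hat r_k(z)\equiv g\pmod\omega
$$
*for a constant vector $g$ and linear maps $L_0,L_1$ of norm at most $K$. There is a constant $C$, depending only on $p$ and $K$, such that the zeros of $\omega$ have residual at most $CE_k/\|g\|$ whenever $\|g\|\ge CE_k$.*

*Proof.* The matrix $H_k$ represents multiplication by $z$ modulo $\chi_k$. The selected subspace therefore consists of the functions $\phi=(s\chi_k/\omega)(\mathcal B)v$ with $\deg s<p$. The residual is the maximum of $|\langle\mathcal B\phi,\psi_{k+1}\rangle|/\|\phi\|$, and the numerator is at most $\|s\|_1E_k$.

We have $\omega(\mathcal B)\phi=s(\mathcal B)r_k$, and $\mathcal B-J$ maps into the constants. Hence $\xi:=\omega(J)\phi-s(J)r_k$ has degree less than $p$. Since $\|J\|=1$,
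$$
\|\xi\|\le(1+K)^p\|\phi\|+\|s\|_1E_k.
$$
Moreover, $\hat\xi\equiv-s\hat r_k$ modulo $\omega$. Thus $-sg$ is the remainder of $(L_0+zL_1)\hat\xi$ on division by $\omega$, and
$$
\|s\|_1\|g\|\le C'(\|\phi\|+\|s\|_1E_k)
$$
with $C'=C'(p,K)$. Taking $C=2C'$ gives $\|\phi\|\ge\|s\|_1\|g\|/C$. ∎

### 2.4 The bounded case

Under (2), $M$ is entire and $\mathcal B$ is bounded on the Hilbert space defined by (1). Since $\|J^j\|=1/j!$, the operator $z-J$ is invertible for $z\ne0$. With $\lambda=1/z$ and a constant $x$, we have
$$
(z-J)^{-1}x=\lambda e^{\lambda\theta}x,\qquad \mathcal C(\lambda e^{\lambda\theta}x)=x-M_0^{-1}M(\lambda)x. \tag{8}
$$
Whenever $M(\lambda)$ is invertible, the Woodbury identity gives
$$
\mathcal R(z):=(z-\mathcal B)^{-1}=(z-J)^{-1}+\lambda e^{\lambda\theta}M(\lambda)^{-1}M_0\,\mathcal C(z-J)^{-1}. \tag{9}
$$
In particular, $\mathcal R(z)v=\lambda e^{\lambda\theta}u(\lambda)$.

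The next lemma is valid for any scalar product. It is an operator version of a lemma of Widom [19]; see also [1]. We claim no novelty for it.

**Lemma 5.** *Suppose that $\mathcal B$ is bounded and that $\mathcal R$ is meromorphic in $|z|>\sigma_0$. Let $\sigma>\sigma_0$.*

1. *We have $E_k\le C\sigma^k$, and the number of Ritz values in $|z|>\sigma$ is bounded independently of $k$.*
2. *If $\mu_*$ is a pole of $\mathcal R(z)v$ with $|\mu_*|>\sigma$, then $|\chi_k(\mu_*)|\le CE_k$, and the distance from $\mu_*$ to the Ritz values tends to zero.*

*Proof.* Choose $\sigma_1\in(\sigma_0,\sigma)$ such that $\mathcal R$ has no pole on $|z|=\sigma_1$. Choose a monic polynomial $\nu$ such that $\nu\mathcal R$ is analytic in $|z|\ge\sigma_1$, and put $\nu_0(z)=z^{-\deg\nu}\nu(z)$. For $k\ge\deg\nu$, the trial polynomial $\pi=z^k\nu_0$ satisfies
$$
\pi(\mathcal B)=\frac1{2\pi i}\oint_{|z|=\sigma_1}\pi(z)\mathcal R(z)\,dz .
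$$
This gives the bound on $E_k$.

The difference $\chi_k(z)\mathcal R(z)v-\mathcal R(z)r_k$ is a monic polynomial of degree $k-1$ in $\mathcal B$, applied to $v$. Its scalar product with $\psi_k$ is therefore $E_{k-1}$, and
$$
F_k(z):=\nu_0(z)\Bigl(1+\frac{E_k}{E_{k-1}}\langle\mathcal R(z)\psi_{k+1},\psi_k\rangle\Bigr)=\frac{\chi_k(z)}{E_{k-1}}\,G_k(z),
$$
where $G_k:=\nu_0\langle\mathcal Rv,\psi_k\rangle$. Since $E_k/E_{k-1}\le\|\mathcal B\|$, the functions $F_k$ and $G_k$ are analytic and uniformly bounded in $|z|\ge\sigma_1$. Also $F_k(\infty)=1$. Jensen's formula bounds the number of zeros of $F_k$, and hence of $\chi_k$, in $|z|>\sigma$.

Let $s$ be the order of the pole $\mu_*$. Multiply the difference above by $(z-\mu_*)^{s-1}$ and integrate over a small circle around $\mu_*$. The integral vanishes, which gives $|\chi_k(\mu_*)|\le CE_k$.

Finally, suppose that along a subsequence $\chi_k$ has no zero in a closed disk $\mathcal D\subset\{|z|>\sigma\}$ centered at $\mu_*$. By Montel's theorem we may assume that $F_k\to F$, where $F(\infty)=1$. After shrinking $\mathcal D$, we may also assume that $F\neq0$ on $\partial\mathcal D$. Since $G_k=O(z^{-k})$ at infinity, the Schwarz lemma gives $|G_k(z)|\le C(\sigma_1/|z|)^k$. Thus $\min_{\partial\mathcal D}|\chi_k|/E_{k-1}\to\infty$. By the minimum modulus principle, this contradicts $|\chi_k(\mu_*)|\le CE_k\le CE_{k-1}$. ∎

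## 3 Locking for TIAR

### 3.1 General starting functions

After a restart, the first column of the factorization is no longer constant. We therefore begin with arbitrary starting functions.

**Theorem 6 (Reliability of the residual).** *Let $M$ be matrix-valued.*

1. *Suppose that (2) holds, and let $\Lambda\subset\mathbb C\setminus\{0\}$ be compact and free of eigenvalues. There is a $c>0$ such that, in every TIAR factorization, each Ritz value $\mu$ with $1/\mu\in\Lambda$ has residual at least $c$.*
2. *Suppose that (2) fails, and that $\lambda_0\in\Omega\setminus\{0\}$ is not an eigenvalue. There is a sequence of TIAR factorizations of length one, with polynomial columns, whose Ritz values tend to $1/\lambda_0$ and whose residuals tend to zero.*

*Proof.* In the first case, the residual is $\|(\mu-\mathcal B)\phi\|$ for a unit function $\phi$. It is at least $1/\|\mathcal R(\mu)\|$, and the claim follows from (9).

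In the second case, $\mathcal C$ is unbounded on the polynomials. Since it takes values in $\mathbb C^n$, there are polynomials $\eta_l\to0$ with $\mathcal C\eta_l\to x\ne0$. Put $y=M(\lambda_0)^{-1}M_0x$ and $\varphi_l=T_l(\lambda_0e^{\lambda_0\theta}y)$. By (8),
$$
(\lambda_0^{-1}-\mathcal B)\varphi_l\to x,\qquad(\lambda_0^{-1}-\mathcal B)\eta_l\to-x.
$$
The functions $\varphi_l+\eta_l$ have a nonzero limit. After normalization, they are the required starting functions. ∎

### 3.2 Constant starting functions

Condition (2) holds for every $M$ of exponential type less than one. For any type larger than one, the method can itself generate the misleading functions of Theorem 6.

**Theorem 7 (False locking for exponential type).** *Let $\tau>1$ and $\lambda_0\ne0$. There is an entire $2\times2$ problem with $\|M_j\|\le C\tau^j$ and $\det M\equiv1$ that has the following property. For $v=e_1$ and infinitely many $k$, there is a Ritz value $1/\lambda_k$ whose residual and distance $|\lambda_k-\lambda_0|$ are both at most $\tau^{-k/2}$.*

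*Proof.* We take $M=\begin{pmatrix}1&0\\-f&1\end{pmatrix}$ with $f(0)=0$, so that $u=(1,f)^T$. The series $f=\sum f_i\lambda^i$ is constructed in blocks, starting from $T_1f=\lambda$. Suppose that $g=T_df$ has been chosen and has exact degree $d$. For a large $k$, set
$$
f_i=\frac{\tau^k\lambda_0^{k-i}}{k!},\qquad d<i\le k.
$$
Then $i!|f_i|\le\tau^i(\tau|\lambda_0|)^{k-i}/(k-i)!\le e^{\tau|\lambda_0|}\tau^i$, and $T_kf$ has exact degree $k$. Step $k$ depends only on $T_kf$. It therefore suffices to show that the claim holds at step $k$ when $k$ is large enough. In the estimates below, $g$ is fixed.

Put $\varepsilon=(\tau\lambda_0)^k/k!$, $D=1-\lambda/\lambda_0$ and $N=Dg+\varepsilon(\lambda/\lambda_0)^{d+1}$. Then $Df\equiv N$ modulo $\lambda^{k+1}$. Using $D$ as a trial polynomial in (4) gives $E_k=O(k^{d+1}/k!)$.

Write $w=(q,\tilde w)^T$ for the minimizer, where $q=q_k$, and set
$$
\Theta:=D\tilde w-Nq. \tag{10}
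$$
This polynomial is divisible by $\lambda^{k+1}$ and has degree at most $k+d+1$. Its coefficients therefore involve only $w_{k-d},\dots,w_k$, and they are $O(E_k)$ by (5).

Since $k!/(k-j)!\ge(k/e)^j$, (5) also gives $\|w_j\|\le Ck^{d+1}(e/k)^j$. On the circle $|\lambda|=k/(2e)$ we thus have
$$
w=O(k^{d+1}),\qquad\Theta=o(1),\qquad|N|\ge ck^{d+1}.
$$
By (10), $q=O(k)$ on this circle. Cauchy's estimates then give $q=1+q'(0)\lambda+O(1/k)$ on compact sets. Evaluating (10) at $\lambda_0$ gives
$$
q(\lambda_0)=-\Theta(\lambda_0)/\varepsilon=O(k^{d+1}\tau^{-k}).
$$
Consequently $q\to D$ locally uniformly, and $q$ has a zero $\lambda_k=\lambda_0+O(k^{d+1}\tau^{-k})$.

The divided difference of (10) at $\lambda_0,\lambda_k$ is
$$
-\tilde w(\lambda_k)/\lambda_0-\varepsilon\,q[\lambda_0,\lambda_k]=O(k|\lambda_0|^kE_k)=o(|\varepsilon|).
$$
Hence $\tilde w(\lambda_k)=\varepsilon(1+o(1))$, and $\|\hat r_k(1/\lambda_k)\|\ge c\tau^k/k!$ by (5). Lemma 4, with $p=1$, $L_0=I$ and $L_1=0$, shows that the residual is $O(k^{d+1}\tau^{-k})$. ∎

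## 4 Convergence of the Ritz values

In this section and the next, the method is started with a constant function and is not restarted.

### 4.1 Entire problems

The following theorem covers all polynomial and delay eigenvalue problems, whether or not $\mathcal B$ is bounded. We do not claim that the rate is sharp.

**Theorem 8 (Finite order).** *Let $M$ be an entire matrix function with $\|M(\lambda)\|\le C\exp(C|\lambda|^\varrho)$, where $\varrho\ge1$. Then $\operatorname{err}_k(\lambda_*)=O(k^{-1/\varrho^2})$ for every excited eigenvalue $\lambda_*$.*

*Proof.* Let $\delta=\det M/\det M_0$. The function $\delta u$ is entire and satisfies a growth bound of the same form as $M$. By Cauchy's estimates, the $j$th Taylor coefficients of $\delta u$ and of $M$ are at most $C^{j+1}(j!)^{-1/\varrho}$. Put $t=\lfloor k/\varrho\rfloor$. The trial polynomial $T_k\delta$ in (4) gives
$$
E_k\le C^k\sum_{j=0}^k\bigl(j!\,(k-j)!\bigr)^{-1/\varrho}\le C^k(k!)^{-1/\varrho}\le C^k/t!.
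$$

Fix $r>\max(1,|\lambda_*|)$ such that no eigenvalue has modulus $r$. Let $w$ be the minimizer in (4) and $W=\max_j\|w_j\|$, so that $W\ge\|v\|=1$. Since $T_k(Mw)=q_kM_0v$,
$$
\Theta:=Mw-q_kM_0v=\sum_{i=0}^k\lambda^{k-i}(M-T_iM)w_{k-i}.
$$
For $|\lambda|\le r$, the term with index $i$ is at most $C^k(i!)^{-1/\varrho}\|w_{k-i}\|$. If $i\ge t$, this is at most $C^k(t!)^{-1/\varrho}W$. If $i<t$, then by (5) it is at most $C^k(i!)^{1-1/\varrho}E_k\le C^k(t!)^{-1/\varrho}$. Therefore
$$
\|\Theta(\lambda)\|\le\varepsilon_k^kW\quad\text{for }|\lambda|\le r,\qquad\varepsilon_k:=Ck^{-1/\varrho^2}.
$$

We use the identity $w=q_ku+M^{-1}\Theta$ twice. On $|\lambda|=r$, it gives $W\le C\max_{|\lambda|=r}|q_k|$ for large $k$. Next, let $s$ be the order of the pole of $u$ at $\lambda_*$. Multiplying the identity by $(\lambda-\lambda_*)^{s-1}$ and integrating around $\lambda_*$ gives $|q_k(\lambda_*)|\le C\varepsilon_k^kW$. Hence
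$$
|q_k(\lambda_*)|\le C\varepsilon_k^k\max_{|\lambda|=r}|q_k|.
$$
If $\eta=\operatorname{err}_k(\lambda_*)>0$, factoring $q_k$ shows that the maximum is at most $(1+2r/\eta)^k|q_k(\lambda_*)|$. Thus $\eta=O(\varepsilon_k)$. ∎

### 4.2 Rational problems

A rational NEP has the form $M=hP$, where $P$ is a polynomial and $1/h$ is a scalar common denominator. TIAR is intended for $k\ll n$, a regime that is not described by letting $k\to\infty$ with $n$ fixed. We therefore allow operator coefficients.

**Theorem 9 (The one-third theorem).** *Let $M=hP$ act on a Hilbert space. Suppose that $P$ satisfies (2), and that $h$ is scalar, analytic and zero-free in $|\lambda|<R$, with $h(0)=1$. Let $P^{-1}$ be meromorphic in $|\lambda|<R_e$, where $R_e\le\infty$. If $\lambda_*$ is an excited eigenvalue and*
$$
\frac1{|\lambda_*|}>\frac1R+\frac2{R_e}, \tag{11}
$$
*then $\operatorname{err}_k(\lambda_*)$ tends to zero at least geometrically.*

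If $M^{-1}$ is meromorphic in $\Omega$, we can take $R_e=R$, and (11) becomes $|\lambda_*|<R/3$. For a fixed matrix problem we can take $R_e=\infty$. Convergence then holds in all of $\Omega$, but Corollary 11 shows that it may not begin before $k\approx n$.

*Proof.* Put $\mu_*=1/\lambda_*$ and $\chi=\chi_k^P$. Choose $\sigma>1/R_e$ and $\sigma'>1/R$ with $|\mu_*|>\sigma'+2\sigma$. Then there are $\gamma<1$ and a closed disk $\mathcal D$, centered at $\mu_*$, on which $|z|-\sigma\ge(\sigma+\sigma')/\gamma$.

By (9), Lemma 5 applies to $P$. Hence $\chi=\chi^{\rm in}\chi^{\rm out}$ with monic factors, where $\chi^{\rm in}$ has its zeros in $|z|\le\sigma$ and $\deg\chi^{\rm out}\le N_0$ for a fixed $N_0\ge1$. All zeros of $\chi$ have modulus at most $\|\mathcal B^P\|$. It follows that
$$
|\chi(t)|\le C(\sigma+\sigma')^k\quad(|t|=\sigma'),\qquad|\chi^{\rm in}(z)|\ge c\,\gamma^{-k}(\sigma+\sigma')^k\quad(z\in\mathcal D).
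$$
By Lemma 3, for $z\in\mathcal D$,
$$
\chi_k^M(z)=h(1/z)\chi(z)-\frac1{2\pi i}\oint_{|t|=\sigma'}\frac{h(1/t)\chi(t)}{z-t}\,dt.
$$
Lemma 5 also gives $|\chi(\mu_*)|\le C\sigma^k$. Together, these estimates yield
$$
\frac{\chi_k^M(z)}{h(1/z)\chi^{\rm in}(z)}=\chi^{\rm out}(z)+O(\gamma^k)\quad\text{on }\mathcal D,\qquad\chi^{\rm out}(\mu_*)=O(\gamma^k).
$$

Let $\delta=C_1\gamma^{k/N_0}$ with $C_1$ sufficiently large, and let $k$ be large. Then $\chi^{\rm out}$ has a zero within $\delta$ of $\mu_*$. One of the circles $|z-\mu_*|=2j\delta$, $1\le j\le N_0+1$, has distance at least $\delta$ from all zeros of $\chi^{\rm out}$. On that circle, $|\chi^{\rm out}|\ge C_1^{N_0}\gamma^k$. By Rouché's theorem, it encloses a zero of $\chi_k^M$. ∎

## 5 Divergence and false locking

We write $U_j$ for the Chebyshev polynomials of the second kind, and $\Phi(x)=x+\sqrt{x^2-1}$, with the branch chosen so that $|\Phi|\ge1$. We use the standard relations
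$$
|U_j|\le(j+1)|\Phi|^j,\qquad U_j\Phi^{-1}-U_{j-1}=\Phi^{-j-1}. \tag{12}
$$
On compact sets disjoint from $[-1,1]$, the ratio $|U_j|/|\Phi|^j$ is bounded above and below by positive constants.

### 5.1 Sharpness of the constant one third

Let $0\le t_0<t_1$ and $\max(1,t_1)<\mu_*<1+t_0+t_1$. Let $A_1$ be the tridiagonal operator on $\ell^2(\mathbb N)$ with diagonal entries $(t_0+t_1)/2$ and off-diagonal entries $\kappa=(t_1-t_0)/4$. Its spectrum is $[t_0,t_1]$. We consider
$$
M(\lambda)=\frac{I-\lambda A}{1+\lambda},\qquad A=\mu_*\oplus A_1,\qquad v=\frac{1\oplus e_1}{\sqrt2}. \tag{13}
$$
Since $M=I-\frac{\lambda}{1+\lambda}(I+A)$, this is a symmetric linear eigenvalue problem after a Möbius change of variable. Here $R=1$ and $R_e=1/t_1$. The eigenvalue $1/\mu_*$ is simple and excited, and it is the point of the spectrum closest to the origin.

**Theorem 10 (Sharpness).** *Let $\mathcal E$ be the interior of the ellipse through $-1$ with foci $t_0,t_1$. It contains the spectrum of $A$. For the problem (13) and any fixed $p$, the following statements hold.*

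1. *Each compact subset of $\mathcal E$ is free of Ritz values for all large $k$.*
2. *Every selection of $p$ Ritz values has residual at most $(\vartheta+o(1))^k$, where*
$$
\vartheta=\frac{t_1-t_0}{(\sqrt{1+t_0}+\sqrt{1+t_1})^2}<1.
$$
3. *For large $k$, the reciprocals of the $p$ Ritz values of largest modulus lie in a fixed compact subset of $\Omega$.*

Taking $t_0$ close to $t_1$ shows that the bound (11) cannot be lowered for $R=1$ and any finite $R_e$. With $t_1=1$, every $\lambda_*\in(1/3,1)$ occurs as an eigenvalue that is never found.

*Proof.* Let $P=I-\lambda A$, so that $\mathcal B^P\psi=J\psi+A\psi(0)$. Put $\chi=\chi_k^P$, $K=\|\mathcal B^P\|$ and $x(z)=(2z-t_0-t_1)/(t_1-t_0)$. By (7),
$$
(z+1)\chi_k^M(z)=z\chi(z)+\chi(-1). \tag{14}
$$

We first bound $\chi$ from above. A theorem of Halmos [5] states that, for a bounded operator $\mathcal A$, the quantity $\min_\pi\|\pi(\mathcal A)\|^{1/k}$, taken over monic $\pi$ of degree $k$, tends to the logarithmic capacity of the spectrum. By (9), the spectrum of $\mathcal B^P$ lies in $[t_0,t_1]\cup\{0,\mu_*\}$, which has capacity $\kappa$. Hence $\limsup E_k^{1/k}\le\kappa$.

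Since $r_k(0)=\chi(A)v$, we have $\|\chi(A_1)e_1\|\le\sqrt2E_k$. The vectors $U_j(x(A_1))e_1=e_{j+1}$ are orthonormal. Expanding $\chi$ in the polynomials $U_j(x(z))$ and using (12), we obtain
$$
|\chi(z)|\le\sqrt2\,(k+1)^{3/2}E_k|\Phi(x(z))|^k,\qquad z\in\mathbb C. \tag{15}
$$

We next bound $\chi(-1)$ from below. Since $A$ is positive semidefinite, every $\psi=\sum x_j\theta^j$ satisfies
$$
\operatorname{Re}\langle\mathcal B^P\psi,\psi\rangle\ge-\sum_{j\ge0}\frac{\|x_j\|^2+\|x_{j+1}\|^2}{2(j+1)}\ge-\frac34\|\psi\|^2.
$$
Thus the zeros of $\chi$ lie in the convex set $\{|z|\le K,\ \operatorname{Re}z\ge-3/4\}$, which also contains $[t_0,t_1]$. On the complement of this set in the Riemann sphere, the function
$$
\log\bigl(\kappa|\Phi(x(z))|\bigr)-\frac1k\log|\chi(z)|
$$
is harmonic and vanishes at infinity. By (15), it is bounded below by a constant that tends to zero. Harnack's inequality shows that its value at $-1$ tends to zero. Since $|\Phi(x(-1))|=1/\vartheta$,
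$$
|\chi(-1)|^{1/k}\to\kappa/\vartheta>1. \tag{16}
$$

The set $\mathcal E$ is given by $|\Phi(x(z))|<1/\vartheta$. The first claim therefore follows from (14)–(16).

If $|z|>2K+1$, then $z$ is farther than $-1$ from every zero of $\chi$, so $|z\chi(z)|>|\chi(-1)|$. Hence the Ritz values of $M$ are bounded. Their product has modulus $|\chi_k^M(0)|=|\chi(-1)|$, and (16) gives the third claim.

Finally, (6) and (14) give
$$
(z-A)\hat r_k(z)=z\chi(z)v-A\chi(A)v\equiv-\chi(-1)v-Ar_k(0)\pmod{\chi_k^M}.
$$
The right-hand side has norm at least $|\chi(-1)|-\|A\|E_k$. Lemma 4 and (16) give the second claim. ∎

**Corollary 11 (Large matrices).** *Replace $A$ in (13) by its leading $n\times n$ block. Fix $p$, a positive tolerance, and a compact neighborhood $\mathcal N\subset\mathcal E$ of $[t_0,t_1]\cup\{\mu_*\}$. There is a $k_0$, independent of $n$, such that for $k_0\le k\le n-2$ no Ritz value lies in $\mathcal N$, and every selection of $p$ Ritz values passes the residual test.*

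*Proof.* Step $k$ depends only on $v,Av,\dots,A^kv$. These vectors are unaffected by the truncation when $k\le n-2$. ∎

For example, $t_0=0$, $t_1=1$ and $\mu_*=3/2$ give $\vartheta=3-\sqrt8<0.18$.

### 5.2 A problem with square root singularities

If $M$ has branch points, the failure can persist forever in a fixed dimension.

**Theorem 12 (An explicit example).** *Consider the problem (3), whose only eigenvalue is $\lambda_*=2/9$. Let $v=(v_1,v_2)^T$ be a real unit vector with $v_1\ne0$, and fix $p$. There is an $\eta>0$ such that the following statements hold for all large $k$.*

1. *We have $\operatorname{err}_k(\lambda_*)\ge\eta$.*
2. *Every selection of $p$ Ritz values has residual at most $1/\lfloor k/2\rfloor!$.*
3. *The reciprocals of the $p$ Ritz values of largest modulus lie in $\{|\lambda|<1/4.3\}\subset\Omega$.*

*Proof.* Write $M=hP$, where $P$ is the triangular factor in (3). Then (7) holds with $\alpha=9/2$ and $\beta=4i$. With $x=z/4$ we have $f(1/z)=1/\Phi(x)$, and
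$$
u^P=V\begin{pmatrix}1\\f\end{pmatrix},\qquad V=\begin{pmatrix}v_1&0\\v_2&v_1\end{pmatrix}.
$$

We first construct a well-conditioned basis of the Krylov space. Define polynomials $\pi_j$ of degree $j$ by
$$
\pi_{2m}(z)=m!\,z^mU_m(x),\qquad\pi_{2m+1}(z)=m!\,z^mU_{m+1}(x),
$$
and put $\phi_j=V^{-1}\pi_j(\mathcal B^P)v$. By Lemma 2 and (12),
$$
(\hat\phi_{2m+1},-\hat\phi_{2m})=m!\,z^m\begin{pmatrix}U_{m+1}&-U_m\\U_m&-U_{m-1}\end{pmatrix}=m!\,z^m\begin{pmatrix}z/2&-1\\1&0\end{pmatrix}^{m+1}.
$$
Hence $(\phi_{2m+1},-\phi_{2m})=\sum_{j\ge0}A_{m,j}\theta^{m+j}$, where $A_{m,0}$ is orthogonal and
$$
\|A_{m,j}\|\le2^{-j}\binom{m+1}{j}\frac{m!}{(m+j)!}\le\frac{2^{-j}}{j!}.
$$
In the map $(c_l)\mapsto\sum_lc_l\phi_l$, the terms with $j=0$ form an isometry on $\ell^2$. The remaining terms have total norm at most $\sqrt e-1<1$. Thus $\|\sum_lc_l\pi_l(\mathcal B^P)v\|$ is comparable to the Euclidean norm of $(c_l)$, uniformly in the number of terms.

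By minimality, $\chi_k^P$ is therefore a positive multiple of a polynomial
$$
\tilde\chi=\pi_k+\sum_{j<k}c_j\pi_j,\qquad|c_j|\le C,\qquad\|\tilde\chi(\mathcal B^P)v\|\le C.
$$
The $c_j$ are real, because $P$ and $v$ are real. From now on, let $m=\lfloor k/2\rfloor$.

At $z=\alpha$ we have $x\Phi(x)=9(9+\sqrt{17})/64<2$. In a fixed neighborhood of $\alpha$, it follows that
$$
|\tilde\chi(z)|\le C\,m!\,8^m. \tag{17}
$$
At $z=\beta$ we have $|z\Phi(x)|=4+4\sqrt2>9$. There, the terms with $j<2m$ sum to $O(|\pi_k(\beta)|/m)$. If $k$ is odd, then $\pi_k(\beta)/\pi_{k-1}(\beta)$ is purely imaginary, so $|\pi_k(\beta)+c_{k-1}\pi_{k-1}(\beta)|\ge|\pi_k(\beta)|$. For both parities and large $k$,
$$
c\,m!\,(4+4\sqrt2)^m\le|\tilde\chi(\beta)|\le C\,m!\,(4+4\sqrt2)^m. \tag{18}
$$
The first claim follows from (7), (17) and (18).

For $|z|\ge4$, the Chebyshev recurrence gives $|U_{l+1}(x)|\ge|x||U_l(x)|$, and hence $|\pi_j(z)|\ge|z/4|\,|\pi_{j-1}(z)|$. If $K$ is large enough, then for $|z|\ge K$,
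$$
|\tilde\chi(z)|\ge\tfrac12|\pi_k(z)|\ge\tfrac12\,m!\,(K^2/4)^m.
$$
By (7) and (18), the Ritz values of $M$ are bounded.

The first component of $\hat r_k$ is $v_1\chi_k^P$. By (7),
$$
(z-\alpha)e_1^T\hat r_k(z)\equiv v_1(\beta-\alpha)\chi_k^P(\beta)\pmod{\chi_k^M}.
$$
Since $E_k/|\chi_k^P(\beta)|\le C/|\tilde\chi(\beta)|$, Lemma 4 and (18) give the second claim.

The leading coefficient of $\tilde\chi$ is at most $m!\,2^{-m}$, and $|v_1\chi_k^P(0)|\le E_k$. Therefore (7) and (18) give
$$
|\chi_k^M(0)|\ge c\,(8+8\sqrt2)^m\ge c\,(4.39)^k.
$$
Since the Ritz values are bounded, the number of them with modulus above $4.3$ tends to infinity. This proves the third claim. ∎

### 5.3 Eigenvalues close to the origin

Theorem 9 has no analogue for general analytic problems, whatever constant replaces $1/3$.

**Theorem 13 (No disk of guaranteed convergence).** *Let $0<|\lambda_*|<1$. There is a $2\times2$ problem, analytic in the unit disk, whose only eigenvalue is $\lambda_*$, with the following property. The eigenvalue is simple and excited by $v=e_1$, and $\limsup_k\operatorname{err}_k(\lambda_*)>0$.*

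*Proof.* All constants in this proof depend only on $|\lambda_*|$. Let $k_0=0$ and $k_j=4\cdot8^j$ for $j\ge1$. For a fixed $j\ge1$, write $k=k_j=4m$ and $d=k_{j-1}$, so that $d\le m/2$. Starting from $T_0f=0$, define $f$ recursively by
$$
T_kf=T_k\bigl(g+\varepsilon\lambda^{d+1}/D\bigr),\qquad g=T_df,\quad D=(1-\lambda/\lambda_*)^m,\quad\varepsilon=(|\lambda_*|/4)^k.
$$
The moduli of the new coefficients sum to at most $4^{-k}\binom{m+k}{k}\le8^{-m}$. Hence $\|f\|_1\le1$.

Consider $P=\begin{pmatrix}1&0\\-f&1\end{pmatrix}$, and let $w=(q,\tilde w)^T$ be its minimizer in (4). Put $N=Dg+\varepsilon\lambda^{d+1}$. Both $D$ and $N$ have degree at most $s=m+d$, and $Df\equiv N$ modulo $\lambda^{k+1}$. The trial polynomial $D$ gives $E_k\le C^k/(k-s)!$.

As in (10), the polynomial $\Theta=D\tilde w-Nq$ is divisible by $\lambda^{k+1}$, so it involves only the coefficients $w_i$ with $i>k-s$. Since $k-s\ge s+m$, (5) gives
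$$
\|\Theta\|_1\le C^k\frac{s!}{(k-s)!}\le\frac{C^k}{m!}.
$$
We have $\varepsilon\lambda^{d+1}q=D(\tilde w-gq)-\Theta$, with $\|\tilde w-gq\|_1\le2\|q\|_1$ and $\|q\|_1\ge1$. For all sufficiently small $\eta$, it follows that
$$
|\chi_k^P(1/\lambda)|=|\lambda|^{-k}|q(\lambda)|\le C^k\Bigl(\eta^m+\frac1{m!}\Bigr)\|q\|_1,\qquad|\lambda-\lambda_*|\le\eta. \tag{19}
$$

On the unit circle, $\log|q|\le\log\|q\|_1$. By Jensen's formula and factorization of $q$, the mean of $\log|q|$ is at least $\log\|q\|_1-k\log2$. Markov's inequality shows that
$$
|\chi_k^P(\beta)|\ge4^{-k}\|q\|_1 \tag{20}
$$
on a set of points $\beta$ covering at least half of the unit circle. Some $\beta$ belongs to these sets for infinitely many $j$.

With this $\beta$, let $h=(1-\lambda/\lambda_*)/(1-\beta\lambda)$ and $M=\begin{pmatrix}h&0\\-f&1\end{pmatrix}$. Then $\det M=h$ and $u^P=hu^M$. Choose $\eta$ so small that $C^4\eta<4^{-4}$, with $C$ as in (19). By (7), (19) and (20), $q_k^M$ has no zero in $|\lambda-\lambda_*|\le\eta$ for infinitely many $k$. ∎

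**Observation 14 (Consequences for restarting).** Consider the problems in Theorems 10 and 12, with a fixed tolerance and a fixed number of wanted eigenvalues. If the first cycle is sufficiently long, a restart strategy that decides convergence by the residual stops after that cycle and returns values that do not approximate any eigenvalue. This holds for every rule of selecting the Ritz values. Evaluating $M$ at the computed pairs detects the error, but it does not supply the missing Ritz value.

The failure lies in the extraction and not in the Krylov space. In all three examples of this section, the singularity of $u$ nearest to the origin is a simple pole at $\lambda_*$. By (6), $\lambda_*^k\mathcal B^kv$ converges to an eigenfunction.

## 6 Two remedies and their complexity

TIAR stores the coefficient of $\theta^i$ in $\psi_j$ as $\sum_\ell a_{i+1,j,\ell}z_\ell$, where $z_1,\dots,z_r$ are orthonormal. The decay of the tensor $a$ is studied in [13] as a means of saving memory. It also determines how much the residual says about the NEP.

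**Theorem 15 (A reliable test).** *Consider a TIAR factorization with polynomial columns and any starting function. Let $\phi$ be a unit Ritz function with $\mathcal B\phi=\lambda^{-1}\phi+b\psi_{k+1}$, and let $|\lambda|<\rho<R$. Put*
$$
y=(\mathcal B\phi)(0),\qquad\Gamma_\rho=\sum_{i\ge0}\frac{i!}{\rho^i}\|a_{i+1,k+1,:}\|.
$$
*Then*
$$
\|M(\lambda)y\|\le|b|\,\Gamma_\rho\,\frac{|\lambda|}{\rho-|\lambda|}\max_{|t|=\rho}\|M(t)\|,\qquad\|y\|\ge\frac{e^{-|\lambda|}}{|\lambda|}-|b|.
$$

*Proof.* The function $\varphi=\mathcal B\phi$ satisfies $\varphi'=\phi=\lambda(\varphi-b\psi_{k+1})$. Hence
$$
\varphi^{(j)}(0)=\lambda^jy-b\sum_{i<j}\lambda^{j-i}\psi_{k+1}^{(i)}(0).
$$
Substituting this into $\sum_jM_j\varphi^{(j)}(0)/j!=0$ gives
$$
M(\lambda)y=b\sum_i\sum_{j>i}\frac{M_j}{j!}\lambda^{j-i}\psi_{k+1}^{(i)}(0).
$$
Cauchy's estimates give the first bound. The second follows from $(\lambda^{-1}-J)\phi=y-b\psi_{k+1}$ and $\|(\lambda^{-1}-J)^{-1}\|\le|\lambda|e^{|\lambda|}$. ∎

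It is therefore safe to test $|b|\max(1,\Gamma_\rho)$ in place of $|b|$. To recover the missing eigenvalues as well, we replace (1) by
$$
\|\psi\|_\rho^2=\sum_i\Bigl(\frac{i!}{\rho^i}\Bigr)^2\|x_i\|^2. \tag{21}
$$
This is the Euclidean norm for a scaled Taylor companion linearization, of the kind used in infinite GMRES [4, 6].

**Theorem 16 (Weighted scalar product).** *Let $M$ be any matrix function analytic in $\Omega$ with $M_0$ invertible. Let $0<\rho<R$, and use the norm (21).*

1. *The first statement of Theorem 6 holds, without assumption (2), for compact sets $\Lambda\subset\{0<|\lambda|<\rho\}$ that are free of eigenvalues.*
2. *For an unrestarted run from a constant function, $\operatorname{err}_k(\lambda_*)\to0$ for every excited eigenvalue with $|\lambda_*|<\rho$.*
3. *Every TIAR factorization with polynomial columns satisfies $\|a_{i+1,:,:}\|_2\le\rho^i/i!$.*

*Proof.* In the norm (21) we have $\|J\|=1/\rho$. The map $\mathcal C$ is bounded, because $\sum_j\|M_j\|^2\rho^{2j}/(j!)^2<\infty$. Hence (9) holds for $|z|>1/\rho$. The first claim follows as in Theorem 6, and the second follows from Lemma 5. For the third, $\Psi_{k+1}x$ has norm one for every unit vector $x$, so its $i$th coefficient has norm at most $\rho^i/i!$. ∎

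Neither remedy requires additional operations on vectors of length $n$. For degree $d$, computing $\Gamma_\rho$ costs $O(dr)$ operations, and (21) only rescales the slices of $a$ during orthogonalization. The weighted norm does have a price. The leading coefficient of $r_k$ forces $E_k\ge\rho^{-k}$, so the superexponential decay of $E_k$ in the proof of Theorem 8 is lost.

## 7 Concluding remarks and outlook

With the scalar product of TIAR, the residual certifies eigenvalues of a matrix problem, for all starting functions, exactly when (2) holds. In unrestarted runs, excited eigenvalues are found for entire matrix problems of finite order. For rational operator problems with $M^{-1}$ meromorphic in $\Omega$, they are found in the disk $|\lambda|<R/3$, and this constant is optimal. Beyond these classes, the method can miss the dominant eigenvalue while other values appear converged.

Some questions remain open. The convergence theorems do not cover later restart cycles, rounding errors, or the Chebyshev variant of IAR [9]. We have not settled the case of equality in (11). Theorem 13 gives failure along a subsequence only, and we do not know whether, for eigenvalues sufficiently close to the origin relative to $R$, some other subsequence must converge.

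## References

1. B. Beckermann, Complex Jacobi matrices, J. Comput. Appl. Math. 127 (2001) 17–65.
2. J. Duintjer Tebbens, G. Meurant, Any Ritz value behavior is possible for Arnoldi and for GMRES, SIAM J. Matrix Anal. Appl. 33 (2012) 958–978.
3. M. Embree, The Arnoldi eigenvalue iteration with exact shifts can fail, SIAM J. Matrix Anal. Appl. 31 (2009) 1–10.
4. W. Gao, F. Jiang, Toeplitz infinite GMRES for parameterized linear systems, arXiv:2610.01740 (2026).
5. P. R. Halmos, Capacity in Banach algebras, Indiana Univ. Math. J. 20 (1971) 855–863.
6. E. Jarlebring, S. Correnty, Infinite GMRES for parameterized linear systems, SIAM J. Matrix Anal. Appl. 43 (2022) 1382–1405.
7. E. Jarlebring, K. Meerbergen, W. Michiels, Computing a partial Schur factorization of nonlinear eigenvalue problems using the infinite Arnoldi method, SIAM J. Matrix Anal. Appl. 35 (2014) 411–436.
8. E. Jarlebring, G. Mele, O. Runborg, The waveguide eigenvalue problem and the tensor infinite Arnoldi method, arXiv:1503.02096 (2015).
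9. E. Jarlebring, W. Michiels, K. Meerbergen, A linear eigenvalue algorithm for the nonlinear eigenvalue problem, Numer. Math. 122 (2012) 169–195.
10. Z. Jia, Q. Zheng, An analysis of the Rayleigh–Ritz and refined Rayleigh–Ritz methods for nonlinear eigenvalue problems, arXiv:2212.00302 (2022).
11. A. Koskela, E. Jarlebring, The infinite Arnoldi exponential integrator for linear inhomogeneous ODEs, arXiv:1502.01613 (2015).
12. D. Kressner, Y. Liu, J. E. Roman, M. Shao, N. Shao, Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems, arXiv:2606.13357 (2026).
13. G. Mele, E. Jarlebring, Restarting for the Tensor Infinite Arnoldi method, arXiv:1606.08595 (2016).
14. Ch. Pommerenke, Padé approximants and convergence in capacity, J. Math. Anal. Appl. 41 (1973) 775–780.
15. N. Shao, Y. Nakatsukasa, Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent, arXiv:2607.10377 (2026).
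16. A. Sidi, Application of vector-valued rational approximations to the matrix eigenvalue problem and connections with Krylov subspace methods, SIAM J. Matrix Anal. Appl. 16 (1995) 1341–1369.
17. G. W. Stewart, A Krylov–Schur algorithm for large eigenproblems, SIAM J. Matrix Anal. Appl. 23 (2002) 601–614.
18. H. Wallin, The convergence of Padé approximants and the size of the power series coefficients, Applicable Anal. 4 (1974) 235–251.
19. H. Widom, Polynomials associated with measures in the complex plane, J. Math. Mech. 16 (1967) 997–1013.
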